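# Converse duality theorems for constrained optimization

Claude

*Autonomous unpublished manuscript*

Let $X$ be a locally convex space, $F$ a Banach space and $\Gamma:X\to2^F$ a multifunction with non-empty bounded values. No convexity or continuity of $\Gamma$ is assumed. Suppose that the largest gap $\gamma$ in Singer's hyperplane duality formula, over all $x_0\in X$ and all linear objectives of norm at most one, is finite. We show that, apart from one degenerate case, the closed convex hull of $\Gamma(x)$ lies within Hausdorff distance $2\gamma$ of a larger set $\{sTx+k\mid(s,k)\in K\}$, where $T$ is linear and $K\subset(0,\infty)\times F$ is convex and bounded. The constant 2 is best possible for such outer approximations. We also characterize exact duality for non-degenerate multifunctions with non-empty weakly compact convex values in a locally convex space, and give applications to single-valued maps and to nonlinear systems.

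## 1. Introduction

All spaces are real and Hausdorff, $X\ne\{0\}$, and hyperplanes are closed. For a multifunction $\Gamma:X\to2^F$ and a functional $h:F\to\bar R$, the problem of minimizing $h$ on $\Gamma(x_0)$ can be relaxed by letting the parameter range over a hyperplane $H$ through $x_0$. Write $\Gamma(H)=\bigcup_{x\in H}\Gamma(x)$. Singer proved that, for convex problems, these relaxations recover the optimal value.

THEOREM 1.1 ([9], Theorem 3.1 and Remark 3.1). *Let $X,F$ be locally convex spaces. If $\Gamma$ is upper semi-continuous and has convex graph, and $h$ is convex and lower semi-continuous, then*

$$\inf h(\Gamma(x_0))=\sup_{H\ni x_0}\ \inf h(\Gamma(H))\qquad(x_0\in X).\tag{1.1}$$

Both sides of (1.1) make sense for any $\Gamma$, and the inequality $\ge$ always holds. We ask the converse question: *what does (1.1), or merely a bound on its gap, force upon $\Gamma$?*

It does not force convexity. The multifunction whose value at $x$ is the segment $[x,2x]$ is not convex, yet it satisfies (1.1) for every lower semi-continuous convex $h$. More generally, let $T:X\to F$ be linear and weakly continuous, and let $K$ be a non-empty closed bounded convex subset of $[a,b]\times F$, where $0<a\le b<\infty$. We call

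$$\Gamma_{T,K}(x)=\{sTx+k\mid(s,k)\in K\}\qquad(x\in X)\tag{1.2}$$

a *linear multifunction with variable gain*, and $s$ its *gain*. For linear $h$, formula (1.1) holds for $\Gamma_{T,K}$, since $h(\Gamma_{T,K}(x))$ depends only on $h(Tx)$. It also holds for a trivial reason whenever $\Gamma(x)$ depends only on $\Phi(x)$, for a single $\Phi\in X^*$. We shall prove that, for non-empty bounded values and after passing to closed convex hulls, the first class contains all examples which do not share the degeneracy of the second, and that this conclusion is stable.

To measure the gap, consider the primal functionals of the linear objectives,

$$f_\Psi(x)=\inf\Psi(\Gamma(x))\qquad(\Psi\in F^*,\ x\in X).\tag{1.3}$$

When $F$ is normed and the values of $\Gamma$ are non-empty and bounded, put

$$\gamma(\Gamma)=\sup_{x_0\in X,\ \|\Psi\|\le1}\Big(f_\Psi(x_0)-\sup_{H\ni x_0}\inf f_\Psi(H)\Big)\in[0,+\infty].\tag{1.4}$$

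Formula (1.1) belongs to surrogate duality, which goes back to Greenberg and Pierskalla [6] and Glover [5]. For a single objective, its validity at all points is a generalized convexity property of the primal functional (see [10]). Suzuki and Kuroiwa [12] found necessary and sufficient constraint qualifications for surrogate duality under convex inequality constraints. There the convexity of the constraints is given, whereas here their form is to be deduced.

Rigidity is known for multifunctions with convex graph. Deutsch and Singer [4] showed that such a multifunction, if it is everywhere non-empty and somewhere single-valued, is affine; for affine selections see [11]. For single-valued maps, the closest results are the fundamental theorem of affine geometry and its variants for maps preserving lines or convex sets ([1], [2]). Rigidity up to bounded error occurs in Hyers' theorem [7] and, for quasi-isometries of $R^n$, in [8]. We know of no earlier result that derives the form of a multifunction from a bound on the gap in (1.1).

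In §2 we extract a linear operator from the family (1.3). In §3 we prove the converse theorem with its sharp constant, and then the exact version in locally convex spaces. In §4 we treat single-valued maps and a nonlinear analogue of the linear systems of [9].

## 2. Five lemmas on the primal functionals

In this section $X,F$ are locally convex spaces, the sets $\Gamma(x)$ are non-empty and bounded, and $C(x)$ is the closed convex hull of $\Gamma(x)$. The functionals (1.3) are finite and satisfy

$$f_\Psi+f_\Theta\le f_{\Psi+\Theta}\le f_\Psi-f_{-\Theta},\qquad f_{t\Psi}=tf_\Psi\quad(t\ge0).\tag{2.1}$$

For fixed $x$, the function $\Psi\mapsto f_\Psi(x)$ is concave, hence continuous on finite-dimensional subspaces. For points or non-empty subsets $A,A'$ of $X$, put

$$\Delta_\Psi(A,A')=\inf f_\Psi(A)+\inf f_{-\Psi}(A').$$

Since $f_\Psi+f_{-\Psi}\le0$, the inequality $\Delta_\Psi(A,A')>0$ implies $A\cap A'=\emptyset$.

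We fix a seminorm $q$ on $F^*$, possibly zero, and make two assumptions throughout the section:

$$\sup_{H\ni x}\inf f_\Psi(H)\ge f_\Psi(x)-q(\Psi)\qquad(x\in X,\ \Psi\in F^*);\tag{2.2}$$

$$\text{for each }\Phi\in X^*\text{ there are }x,x',\Psi\text{ with }\Phi(x)=\Phi(x')\text{ and }\Delta_\Psi(x,x')>4q(\Psi).\tag{2.3}$$

Suppose that $H,H'$ are hyperplanes with $\Delta_\Psi(H,H')>0$. They are disjoint, hence parallel. If $L,L'$ is a second such pair, then

$$\Delta_\Psi(H,L')+\Delta_\Psi(L,H')=\Delta_\Psi(H,H')+\Delta_\Psi(L,L')>0,$$

so all four hyperplanes are parallel. We denote by $M_\Psi$ the parallel hyperplane through $0$. Note that $M_{t\Psi}=M_\Psi$ for $t\neq0$. By (2.2), $M_\Psi$ is defined as soon as $\Delta_\Psi(x,x')>2q(\Psi)$ for some $x,x'$, and then $x-x'\notin M_\Psi$. In particular it is defined for every element of the symmetric cone

$$U=\{\Psi\in F^*\mid \Delta_\Psi(x,x')>4q(\Psi)\text{ for some }x,x'\in X\}.$$

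We call $\Psi$ *regular* if both $f_\Psi$ and $f_{-\Psi}$ are unbounded above. Regular functionals belong to $U$.

LEMMA 2.1. *If $\Psi$ is regular, then*

$$|f_\Psi(x)-f_\Psi(x')|\le q(\Psi)\qquad(x-x'\in M_\Psi).\tag{2.4}$$

*Consequently, $f_\Psi$ is bounded on each line parallel to $M_\Psi$ and unbounded above on every other line.*

Proof. Given $x$ and $\eta>0$, choose $H\ni x$ with $\inf f_\Psi(H)\ge f_\Psi(x)-q(\Psi)-\eta$. By regularity and (2.2), there are hyperplanes $H'$ with $\inf f_{-\Psi}(H')$ arbitrarily large. For one of them $\Delta_\Psi(H,H')>0$, so $H=x+M_\Psi$. Letting $\eta\to0$ and interchanging $x,x'$, we get (2.4). The last assertion follows because a line not parallel to $M_\Psi$ meets every translate of $M_\Psi$. ∎

The next lemma turns a finite separation of the values into an unbounded one.

LEMMA 2.2. *If $\Psi,\Theta\in U$ and $M_\Psi\ne M_\Theta$, then $\Psi\pm\Theta$ are regular, and each of $M_{\Psi\pm\Theta}$ differs from both $M_\Psi$ and $M_\Theta$.*

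Proof. As $U=-U$, it suffices to treat $\Lambda=\Psi-\Theta$. By (2.2) there are hyperplanes with $\Delta_\Psi(H,H')>2q(\Psi)$ and $\Delta_\Theta(L,L')>2q(\Theta)$. Since $M_\Psi\ne M_\Theta$, we can choose $x\in H\cap L$ and $x'\in H'\cap L'$. For $0\le t\le1$ put

$$\Psi_t=\Psi-t\Lambda,\qquad A(t)=f_{\Psi_t}(x)-q(\Psi_t),\qquad A'(t)=f_{-\Psi_t}(x')-q(\Psi_t).$$

The functions $A,A'$ are continuous and concave, and $A+A'$ is positive at $0$ and $1$. Hence $A+A'\ge3\delta$ on $[0,1]$ for some $\delta>0$. By (2.2), choose hyperplanes $H_t\ni x$ and $H_t'\ni x'$ with

$$\inf f_{\Psi_t}(H_t)\ge A(t)-\delta,\qquad \inf f_{-\Psi_t}(H'_t)\ge A'(t)-\delta .$$

Then $\Delta_{\Psi_t}(H_t,H_t')\ge\delta$, so both hyperplanes are parallel to $M_{\Psi_t}$.

Fix $d\in M_\Psi\setminus M_\Theta$ and a positive integer $j$. Among the numbers $0,1/j,\dots,1$ there are two consecutive ones, $t$ and $t'=t+1/j$, such that $d\in M_{\Psi_t}$ and $d\notin M_{\Psi_{t'}}$. The line $x+Rd$ lies in $H_t$ and meets $H'_{t'}$ at a point $z$. The line $x'+Rd$ lies in $H'_t$ and meets $H_{t'}$ at a point $z'$. Since $\Psi_t-\Psi_{t'}=\Lambda/j$, (2.1) gives

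$$\tfrac1jf_\Lambda(z)\ge A(t)+A'(t')-2\delta,\qquad \tfrac1jf_{-\Lambda}(z')\ge A(t')+A'(t)-2\delta .$$

By uniform continuity, both right-hand sides are at least $\delta/2$ when $j$ is large. Thus $f_\Lambda$ is unbounded above on $x+Rd$, and $f_{-\Lambda}$ is unbounded above on $x'+Rd$. So $\Lambda$ is regular, and $d\notin M_\Lambda$ by Lemma 2.1. Hence $M_\Lambda\ne M_\Psi$, and by symmetry $M_\Lambda\ne M_\Theta$. ∎

LEMMA 2.3. *Every element of $U$ is regular, and there exist $\Theta_1,\Theta_2\in U$ with $M_{\Theta_1}\ne M_{\Theta_2}$. If $\Psi\notin U$, then*

$$|f_\Psi(x)-f_\Psi(x')|\le2q(\Psi)\qquad(x,x'\in X).\tag{2.5}$$

Proof. By (2.3), $U\ne\emptyset$. Given $\Psi\in U$, apply (2.3) to a functional with kernel $M_\Psi$. This yields $\Theta\in U$ with $M_\Theta\ne M_\Psi$. By Lemma 2.2, $\Psi+\Theta\in U$ and $M_{\Psi+\Theta}\ne M_\Theta$. By the same lemma, $\Psi=(\Psi+\Theta)-\Theta$ is regular. This proves the first sentence. Write $M_i=M_{\Theta_i}$.

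Now let $\Psi\notin U$. For $t>0$ and $i=1,2$ we have

$$\Psi+t\Theta_i\in U\ \Longrightarrow\ M_{\Psi+t\Theta_i}=M_i,\tag{2.6}$$

since otherwise Lemma 2.2 would make $\Psi=(\Psi+t\Theta_i)-t\Theta_i$ regular.

For large $t$ we have $\Theta_2+\Psi/t\in U$, by continuity, and so $\Psi+t\Theta_2\in U$. By (2.6) and Lemma 2.1, the functionals

$$f_{\pm\Psi}\ge f_{\pm(\Psi+t\Theta_2)}+f_{\mp t\Theta_2}$$

are therefore bounded below on $M_2$. On the other hand, $f_{\pm\Theta_1}$ are unbounded above on $M_2$. It follows from (2.1) that $\Psi+t\Theta_1$ is regular for *every* $t>0$.

Apply (2.4) to $\Psi+t\Theta_1$, use (2.6), and let $t\to0$. We obtain $|f_\Psi(x)-f_\Psi(x')|\le q(\Psi)$ for $x-x'\in M_1$. The same holds for $M_2$. As $X=M_1+M_2$, (2.5) follows. ∎

We now normalize the functionals defining the hyperplanes $M_\Psi$ so that they depend linearly on $\Psi$. The last step is the classical argument that an additive and multiplicative function on the reals is monotone.

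LEMMA 2.4. *There is a linear map $N:F^*\to X^*$, of rank at least two, such that $\ker N(\Psi)=M_\Psi$ for $\Psi\in U$ and $N(\Psi)=0$ for $\Psi\notin U$.*

Proof. Write $f\approx f'$ when $f-f'$ is bounded.

*Step 1: a common profile.* Let $\Psi,\Theta\in U$ with $M_\Psi\ne M_\Theta$. We claim that there are a function $\tilde g:R\to R$ and functionals $\Phi,\Phi'\in X^*$, with kernels $M_\Psi,M_\Theta$ respectively, such that

$$f_\Psi\approx\tilde g\circ\Phi,\qquad f_\Theta\approx\tilde g\circ\Phi',\qquad f_{\Psi+\Theta}\approx\tilde g\circ(\Phi+\Phi').\tag{2.7}$$

By (2.1) and (2.4), $f_{\Psi+\Theta}-f_\Psi$ is bounded on $M_\Theta$. Hence $f_{\Psi+\Theta}$ is bounded on $M_\Psi\cap M_\Theta$, and Lemma 2.1 gives $M_\Psi\cap M_\Theta\subset M_{\Psi+\Theta}$. By Lemma 2.2, a functional with kernel $M_{\Psi+\Theta}$ can therefore be written as $\Phi+\Phi'$, with $\ker\Phi=M_\Psi$ and $\ker\Phi'=M_\Theta$.

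By (2.4), some $\tilde g$ satisfies the third relation in (2.7). Then $f_\Psi-\tilde g\circ\Phi$ is bounded on $M_\Theta$. It is bounded on $X=M_\Theta+M_\Psi$ by (2.4). The second relation is obtained in the same way.

*Step 2: definition of $N$.* Let $g$ be the function given by Step 1 for the pair $\Theta_1,\Theta_2$. It is unbounded above. Since $(\Phi,\Phi')$ maps $X$ onto $R^2$, (2.1) and (2.7) give a constant $c$ with

$$g(\tau+\tau')\ge g(\tau)+g(\tau')-c\qquad(\tau,\tau'\in R).$$

If $\Phi_1,\Phi_2\in X^*$ and $g\circ\Phi_1\approx g\circ\Phi_2$, then

$$g\circ(\Phi_1-\Phi_2)\le g\circ\Phi_1-g\circ\Phi_2+c$$

is bounded above, which forces $\Phi_1=\Phi_2$. So for each $\Psi$ there is at most one $N(\Psi)\in X^*$ with

$$f_\Psi\approx g\circ N(\Psi).$$

For $\Psi\notin U$, (2.5) shows that $N(\Psi)=0$ works. For $\Theta_1$ and $\Theta_2$ it exists by the choice of $g$. Whenever $\Psi\in U$ and $N(\Psi)$ exists, its kernel is $M_\Psi$, by Lemma 2.1.

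Suppose that, in the situation of Step 1, $N(\Theta)$ exists. Then $N(\Theta)=\rho\Phi'$ for some $\rho\neq0$, and $\tilde g(\tau)-g(\rho\tau)$ is bounded on $R$. By (2.7), $N(\Psi)=\rho\Phi$ and $N(\Psi+\Theta)$ exist, and

$$N(\Psi+\Theta)=N(\Psi)+N(\Theta).\tag{2.8}$$

For any $\Psi\in U$, one of $M_1,M_2$ differs from $M_\Psi$. Hence $N$ is defined on all of $F^*$, and (2.8) holds whenever $\Psi,\Theta\in U$ and $M_\Psi\ne M_\Theta$.

*Step 3: additivity.* If $\Theta\notin U$, then $f_{\Psi+\Theta}\approx f_\Psi$ by (2.1) and (2.5), so (2.8) holds. The case $\Psi\notin U$ is symmetric.

There remains the case $\Psi,\Theta\in U$ with $M_\Psi=M_\Theta=M$. Choose $\Xi\in U$ with $M_\Xi\ne M$. Since $f_{\Psi+\Theta}$ is bounded on $M$, either $\Psi+\Theta\notin U$ or $M_{\Psi+\Theta}=M$. Also $M_{\Theta+\Xi}\neq M$ by Lemma 2.2. The cases already proved give

$$N(\Psi+\Theta)+N(\Xi)=N(\Psi+\Theta+\Xi)=N(\Psi)+N(\Theta)+N(\Xi).$$

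*Step 4: homogeneity.* For $t>0$ we have $N(t\Theta_1)=\kappa(t)N(\Theta_1)$ with $\kappa(t)\ne0$. Since $f_{t\Theta_1}=tf_{\Theta_1}$, the function $g(\kappa(t)\tau)-tg(\tau)$ is bounded in $\tau$. By uniqueness, $N(t\Psi)=\kappa(t)N(\Psi)$ for every $\Psi$.

Thus $\kappa$ is additive and multiplicative on $(0,\infty)$, with $\kappa(1)=1$. From $\kappa(t)=\kappa(\sqrt t)^2>0$ it follows that $\kappa$ is increasing, whence $\kappa(t)=t$. So $N$ is linear. Finally, $N(\Theta_1)$ and $N(\Theta_2)$ are linearly independent. ∎

Let $\tilde F\supset F$ be the space of all linear forms on $F^*$, and define a linear map $T:X\to\tilde F$ by $(Tx)(\Psi)=N(\Psi)(x)$. Let $\tilde K$ be the convex set of all $(s,k)\in R\times\tilde F$ such that

$$(sTx+k)(\Psi)\ge f_\Psi(x)-2q(\Psi)\qquad(x\in X,\ \Psi\in F^*).\tag{2.9}$$

The last lemma finds an approximate affine selection through every point of the graph. Only the gain has to be chosen, so Helly's theorem on the line suffices; compare the use of Helly-type arguments for affine selections in [3].

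LEMMA 2.5. *For every $x_0\in X$ and $y_0\in C(x_0)$ there is $s\in R$ with $(s,\,y_0-sTx_0)\in\tilde K$. After replacing $N$ by $-N$ if necessary, $\tilde K\subset[a,b]\times\tilde F$ for some $0<a\le b<\infty$.*

Proof. Put $\alpha(\Psi,x)=f_\Psi(x)-2q(\Psi)-\Psi(y_0)$. We need $s$ such that

$$s\,N(\Psi)(x-x_0)\ge\alpha(\Psi,x)\qquad\text{for all }\Psi,x.$$

If $N(\Psi)(x-x_0)=0$, then $\alpha(\Psi,x)\le0$, by (2.4), (2.5) and $f_\Psi(x_0)\le\Psi(y_0)$. By positive homogeneity, the other conditions read

$$s\ge\alpha(\Psi,x)\ \text{ if }N(\Psi)(x-x_0)=1,\qquad s\le-\alpha(\Theta,x')\ \text{ if }N(\Theta)(x'-x_0)=-1 .$$

Both families of conditions are non-empty. It is thus enough to prove, for such pairs, that

$$\alpha(\Psi,x)+\alpha(\Theta,x')\le0.\tag{2.10}$$

Suppose first that $M_\Psi\ne M_\Theta$, and choose $z\in(x+M_\Psi)\cap(x'+M_\Theta)$. Then $\Psi+\Theta$ is regular and $N(\Psi+\Theta)(z-x_0)=0$. Using (2.4) three times, we get

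$$\begin{aligned}f_\Psi(x)+f_\Theta(x')&\le f_{\Psi+\Theta}(z)+q(\Psi)+q(\Theta)\\&\le f_{\Psi+\Theta}(x_0)+2q(\Psi)+2q(\Theta)\\&\le(\Psi+\Theta)(y_0)+2q(\Psi)+2q(\Theta),\end{aligned}$$

which is (2.10). If $M_\Psi=M_\Theta$, choose $\Xi\in U$ with $M_\Xi\ne M_\Theta$. Apply the first case with $\Psi$ replaced by

$$\frac{\Psi+\eta\Xi}{1+\eta N(\Xi)(x-x_0)},$$

where $\eta>0$ is small, and let $\eta\to0$.

Now let $(s,k)\in\tilde K$. Adding (2.9) for $(x,\Psi)$ to (2.9) for $(0,-\Psi)$, we obtain

$$s\,N(\Psi)(x)\ge f_\Psi(x)+f_{-\Psi}(0)-4q(\Psi).\tag{2.11}$$

Fix a regular $\Psi$ and a point $x_1$ for which the right-hand side is at least $1$. Then $N(\Psi)(x_1)\ne0$, and we may assume that this number is positive. Taking $x=x_1$ and $x=-x_1$ in (2.11) gives a positive lower bound and an upper bound for $s$, both independent of $(s,k)$. ∎

## 3. Converse duality theorems

As before, $C(x)$ denotes the closed convex hull of $\Gamma(x)$. The distance between two sets is the infimum of the distances between their points.

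THEOREM 3.1. *Let $X$ be a locally convex space, $F$ a Banach space and $\Gamma:X\to2^F$ a multifunction with non-empty bounded values, such that $\gamma=\gamma(\Gamma)<\infty$. Then exactly one of the following holds.*

(a) *There exists $\Phi\in X^*$, $\Phi\ne0$, such that $\operatorname{dist}(C(x),C(x'))\le4\gamma$ whenever $\Phi(x)=\Phi(x')$.*

(b) *There exists a linear multifunction with variable gain $\Gamma_{T,K}$, with $\operatorname{rank}T\ge2$, such that*

$$C(x)\subset\Gamma_{T,K}(x)\subset\{y\in F\mid\operatorname{dist}(y,C(x))\le\varepsilon\}\qquad(x\in X)\tag{3.1}$$

*holds with $\varepsilon=2\gamma$.*

*Conversely, if a multifunction with non-empty bounded values satisfies (3.1) for some $\Gamma_{T,K}$ and some $\varepsilon\ge 0$, then $\gamma(\Gamma)\le\varepsilon$.*

Proof. Assume that (a) fails, and put $q(\Psi)=\gamma\|\Psi\|$. Then (2.2) holds by (1.4). Condition (2.3) holds too, because two convex sets at distance greater than $4\gamma$ are separated by a functional of norm one with a margin greater than $4\gamma$. So §2 applies.

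Let $r=2\gamma+\sup\{\|y\|\mid y\in\Gamma(0)\}$. Taking $x=0$ in (2.9), we see that $k\in F^{**}$ and $\|k\|\le r$ for all $(s,k)\in\tilde K$. Given $x\in X$, pick $y\in\Gamma(x)$. By Lemma 2.5, $y=sTx+k$ for some $(s,k)\in\tilde K$. Hence

$$Tx\in F^{**},\qquad\operatorname{dist}(Tx,F)\le r/a .$$

This bound applies to all multiples of $x$, and $F$ is closed in $F^{**}$. Therefore $Tx\in F$. Since $\Psi\circ T=N(\Psi)\in X^*$, the map $T$ is weakly continuous and has rank at least two.

The set $K=\tilde K\cap(R\times F)$ is closed, bounded and convex. The first inclusion in (3.1) is Lemma 2.5. If $y\in\Gamma_{T,K}(x)$, then (2.9) gives $\Psi(y)\ge\inf\Psi(C(x))-2\gamma\|\Psi\|$ for all $\Psi$. By the separation theorem, $\operatorname{dist}(y,C(x))\le2\gamma$. Thus (b) holds.

If (b) holds and $\Phi\in X^*$, there is $d\in\ker\Phi$ with $Td\ne0$. By (3.1), $\operatorname{dist}(C(jd),C(0))\to\infty$ as $j\to\infty$, so (a) fails.

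Finally, assume (3.1). Given $x_0$ and $\Psi$, take a hyperplane $H\ni x_0$ on which $\Psi\circ T$ is constant. For $x\in H$,

$$f_\Psi(x)\ge\inf\Psi(\Gamma_{T,K}(x))=\inf\Psi(\Gamma_{T,K}(x_0))\ge f_\Psi(x_0)-\varepsilon\|\Psi\|.$$

Hence $\gamma(\Gamma)\le\varepsilon$. ∎

REMARK 3.1. a) Geometrically, outside case (a), the graph of $\Gamma$ is covered by the graphs of affine maps which all stay within $2\gamma$ of the sets $C(x)$, and whose linear parts are positive multiples of one operator. The infimum of the numbers $\varepsilon$ for which (3.1) can be achieved lies between $\gamma$ and $2\gamma$. If $X$ is normed, then $T$, being weakly continuous, is bounded.

b) *The constant 2 is best possible whenever $X=F$ is a Banach space of dimension at least two.* Fix $e\in F$ with $\|e\|=1$. Put $\Gamma(\pm e)=\{\pm2e\}$, and $\Gamma(x)=\{x\}$ for all other $x$.

For $\|\Psi\|=1$, the hyperplane $x_0+\ker\Psi$ contains both $e$ and $-e$ only if $\Psi(e)=0$. So $f_\Psi$ varies by at most $1$ on it, and $\gamma\le1$. Clearly (a) fails.

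If (3.1) holds with a finite $\varepsilon$, then $sT$ is the identity for every $(s,k)\in K$, so $\Gamma_{T,K}(x)=x+K_0$ for a fixed set $K_0$. From $x=-e$ we get $-e\in K_0$. Then $0\in\Gamma_{T,K}(e)$, while $C(e)=\{2e\}$. Hence $\varepsilon\ge2$.

We do not claim that the constant 4 in (a) is optimal.

c) When the values of $\Gamma$ are convex, linear objectives are the worst ones: if $h$ is convex with Lipschitz constant $L$, the gap in (1.1) is at most $L\gamma$. Indeed, let $m=\inf h(\Gamma(x_0))$. Separating the strict epigraph of $h$ from $\Gamma(x_0)\times\{m\}$ gives $\Psi$ such that $h\ge m+\Psi-f_\Psi(x_0)$ on $F$, and necessarily $\|\Psi\|\le L$. Thus $\inf h(\Gamma(H))\ge m+\inf f_\Psi(H)-f_\Psi(x_0)$ for every $H$.

For exact duality no norm is needed.

THEOREM 3.2. *Let $X,F$ be locally convex spaces and $\Gamma:X\to2^F$ a multifunction with non-empty weakly compact convex values. Assume that for every $\Phi\in X^*$, $\Phi\ne0$, there exist $x,x'$ with $\Phi(x)=\Phi(x')$ and $\Gamma(x)\cap\Gamma(x')=\emptyset$. The following statements are equivalent.*

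1° *Formula (1.1) holds for all $x_0\in X$ and all $h\in F^*$.*

2° *Formula (1.1) holds for all $x_0\in X$ and all lower semi-continuous convex $h:F\to\bar R$.*

3° *$\Gamma=\Gamma_{T,K}$ for a linear multifunction with variable gain, with $K$ weakly compact.*

Proof. 1°⇒3°. Conditions (2.2) and (2.3) hold with $q=0$, since disjoint weakly compact convex sets are strongly separated. Each $\Gamma(x)$ is convex and compact, hence closed, in $\tilde F$ with the topology of pointwise convergence on $F^*$. By the separation theorem, (2.9) therefore means that $sTx+k\in\Gamma(x)$ for all $x$.

Taking $x=0$ gives $k\in\Gamma(0)\subset F$, and then $Tx\in F$ because $s\ne0$. As before, $T$ is weakly continuous. The set $K=\tilde K$ is a weakly closed convex subset of $[a,b]\times\Gamma(0)$, so it is weakly compact. We have just seen that $\Gamma_{T,K}(x)\subset\Gamma(x)$, and Lemma 2.5 gives the opposite inclusion.

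3°⇒2°. Let $m<\inf h(\Gamma(x_0))$ be real, and put $G=\{y\mid h(y)\le m\}$. This closed convex set is disjoint from $\Gamma(x_0)$, so some $\Psi\in F^*$ satisfies $\sup\Psi(G)<\inf\Psi(\Gamma(x_0))$. Take a hyperplane $H\ni x_0$ on which $\Psi\circ T$ is constant. Then $\Psi(\Gamma(H))=\Psi(\Gamma(x_0))$. Hence $\Gamma(H)\cap G=\emptyset$, and $\inf h(\Gamma(H))\ge m$.

2°⇒1° is obvious. ∎

REMARK 3.2. a) If the gain is constant, then $\Gamma_{T,K}$ has the form $Tx+K_0$ and is convex. If the gain takes two values and $\Psi\circ T\ne0$, then $f_\Psi$ lies below two affine functionals with different linear parts. It is then not convex and has no affine minorant. So $\Gamma_{T,K}$ is not convex, and the Lagrangian dual value

$$\sup_{\Phi\in X^*}\inf_{x\in X}\big(f_\Psi(x)-\Phi(x-x_0)\big)$$

equals $-\infty$ at every $x_0$, although (1.1) has no gap. In the setting of Theorem 3.2, a variable gain is thus precisely what hyperplane duality permits beyond Lagrangian duality.

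b) Some degenerate case must be excluded, since $\Gamma_1\circ\Phi$ satisfies (1.1) for every multifunction $\Gamma_1:R\to2^F$ and every $\Phi\in X^*$, $\Phi\neq0$.

c) Boundedness of the values cannot be dropped. Let $X=R^2$, $F=R^3$ and

$$\Gamma(x)=\{(x_1,x_2,t)\mid t\ge x_1^2+x_2^2\}.$$

Each $f_\Psi$ is either finite and convex or identically $-\infty$, so (1.1) holds for linear $h$. The distance between $\Gamma(x)$ and $\Gamma(x')$ is at least the Euclidean distance between $x$ and $x'$. Yet no affine map stays at bounded distance from the sets $\Gamma(x)$.

Nor can empty values be allowed: by Theorem 1.1, every multifunction with compact convex graph satisfies (1.1) for all lower semi-continuous convex $h$.

## 4. The cases of single-valued maps and nonlinear systems

For a map $v:X\to F$, write $\gamma(v)$ for the gap (1.4) of $x\mapsto\{v(x)\}$. Let $\mathcal A$ be the class consisting of the weakly continuous affine maps $X\to F$ and of the maps $w\circ\Phi$, where $\Phi\in X^*$ and $w:R\to F$ is arbitrary. For single-valued maps both alternatives of Theorem 3.1 become explicit, and no non-degeneracy assumption remains.

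THEOREM 4.1. *Let $X$ be a locally convex space and $F$ a Banach space. For every map $v:X\to F$,*

$$\tfrac12\gamma(v)\le\inf_{v_0\in\mathcal A}\ \sup_{x\in X}\|v(x)-v_0(x)\|\le4\gamma(v).\tag{4.1}$$

Proof. If $v_0\in\mathcal A$ and $\Psi\in F^*$, then $\Psi\circ v_0$ is constant on some hyperplane through any given point. This gives the first inequality.

For the second, let $\gamma=\gamma(v)<\infty$ and apply Theorem 3.1. In case (a), choose $d$ with $\Phi(d)=1$ and put $w(\tau)=v(\tau d)$. Then $\|v(x)-w(\Phi(x))\|\le4\gamma$ for all $x$. In case (b), any $(s,k)\in K$ gives $\|v(x)-sTx-k\|\le2\gamma$ for all $x$. ∎

REMARK 4.1. Theorem 4.1 is a stable form of the fundamental theorem of affine geometry, with constants independent of the dimension. A bijection of $R^n$, $n\ge2$, which carries lines onto lines has hyperplanes as inverse images of hyperplanes, so its gap is zero. Being injective, it cannot satisfy (a) of Theorem 3.1, and hence it is affine.

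More generally, suppose that for each $x_0\in X$ and each $\Psi$ of norm one, the image under $v$ of some hyperplane through $x_0$ lies within $\varepsilon$ of a level set of $\Psi$. Then $\gamma(v)\le2\varepsilon$, and (4.1) applies.

In [9], §4, formula (1.1) is applied to the multifunction

$$\Gamma(x)=u^{-1}(x+\Omega)\qquad(x\in X),\tag{4.2}$$

in particular for linear $u:F\to X$. We conclude by showing that, under the assumptions below, even a finite gap requires $u$ to be linear up to a bounded error.

THEOREM 4.2. *Let $X,F$ be Banach spaces with $\dim X\ge2$, let $u:F\to X$ be a Lipschitz map, and let $\Omega\subset X$ be bounded. Assume that the sets (4.2) are non-empty and bounded, and that for some $D<\infty$ every point of $C(x)$ lies within distance $D$ of $\Gamma(x)$, for all $x$. Then $\gamma(\Gamma)<\infty$ if and only if there is a linear isomorphism $S$ of $F$ onto $X$ with*

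$$\sup_{y\in F}\|u(y)-Sy\|<\infty .$$

The assumption involving $D$ holds, for example, when the sets $\Gamma(x)$ are convex. All the assumptions on $\Gamma$ hold when $u$ is a bi-Lipschitz bijection and $\Omega\neq\emptyset$.

Proof. If $S$ exists, there is a constant $c$ such that $\Gamma(x)$ lies in the ball of radius $c$ about $S^{-1}x$, for every $x$. Hence $\gamma(\Gamma)\le2c$.

Conversely, let $\gamma=\gamma(\Gamma)<\infty$, and let $L>0$ be a Lipschitz constant of $u$. We have

$$\operatorname{dist}(C(x),C(x'))\ge L^{-1}\big(\|x-x'\|-\operatorname{diam}\Omega\big)-2D .$$

As $\dim X\ge2$, this excludes case (a) of Theorem 3.1. So (3.1) holds, and every point $sTx+k$ of $\Gamma_{T,K}(x)$ lies within $2\gamma+D$ of $\Gamma(x)$. Since $\Omega$ and $K$ are bounded and $u$ is Lipschitz, there is a constant $c_1$ with

$$\|u(sTx)-x\|\le c_1\qquad(x\in X,\ (s,k)\in K).\tag{4.3}$$

Let $s,s'$ be two gains. Applying (4.3) to $(s,x)$ and to $(s',sx/s')$ gives $|1-s/s'|\,\|x\|\le2c_1$ for all $x$. Thus the gain is constant, and after rescaling $T$ we may take it equal to $1$.

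Now (4.3) gives $\|x\|\le L\|Tx\|+\|u(0)\|+c_1$, and so $\|x\|\le L\|Tx\|$ by homogeneity. Hence the bounded operator $T$ is an isomorphism onto a closed subspace of $F$.

Fix $\omega\in\Omega$. Every $y\in F$ belongs to $\Gamma(u(y)-\omega)$, so (3.1) shows that $y-Tu(y)$ is bounded uniformly in $y$. Thus all points of $F$ lie at bounded distance from the closed subspace $T(X)$, which forces $T(X)=F$. The operator $S=T^{-1}$ has the required property. ∎

## References

[1] Ariyawansa K. A., Davidon W. C., McKennon K. D. A characterization of convexity-preserving maps from a subset of a vector space into another vector space. *J. London Math. Soc.* **64** (2001), 179–190.

[2] Artstein-Avidan S., Slomka B. A. The fundamental theorems of affine and projective geometry revisited. arXiv:1604.01762 (2016).

[3] Behrends E., Nikodem K. A selection theorem of Helly type and its applications. *Studia Math.* **116** (1995), 43–48.

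[4] Deutsch F., Singer I. On single-valuedness of convex set-valued maps. *Set-Valued Anal.* **1** (1993), 97–103.

[5] Glover F. Surrogate constraint duality in mathematical programming. *Operations Research* **23** (1975), 434–451.

[6] Greenberg H. J., Pierskalla W. P. Surrogate mathematical programming. *Operations Research* **18** (1970), 924–939.

[7] Hyers D. H. On the stability of the linear functional equation. *Proc. Nat. Acad. Sci. USA* **27** (1941), 222–224.

[8] Schwartz R. E. Quasi-isometric rigidity and Diophantine approximation. *Acta Math.* **177** (1996), 75–112.

[9] Singer I. Duality theorems for constrained convex optimization. *Control and Cybernetics* **9** (1980), no. 1–2.

[10] Singer I. *Abstract Convex Analysis.* Wiley, New York, 1997.

[11] Smajdor A., Smajdor W. Affine selections of convex set-valued functions. *Aequationes Math.* **51** (1996), 12–20.

[12] Suzuki S., Kuroiwa D. Necessary and sufficient constraint qualification for surrogate duality. *J. Optim. Theory Appl.* **152** (2012), 366–377.
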